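# How many cosine waves does a nonstationary Gaussian Random Field need? A capacity perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral and Gaussian mixture algorithms simulate a Gaussian Random Field (GRF) as a sum of $L$ cosine waves. In their nonstationary versions, one set of frequencies is reweighted to serve every value of the local parameters. The covariance is exact, but the distribution is only approximately Gaussian.

This paper determines how far such algorithms can be improved. We consider GRFs indexed by $\mathbb R^d$ and by a second variable (time, component or local parameter), stationary in space and with spectral densities. We allow every sum of $L$ waves with shared frequencies and exact covariance, with no independence assumption, and we measure errors over all locations.

Firstly, the best error on fourth moments lies between $K/(2L)$ and $3K/L$, where $\log K$ is the Rényi capacity of order two of the spectral densities. As $L\to\infty$, the best error on characteristic functions has the same order. Secondly, consider Matérn or Cauchy models with shape parameter in a compact interval, and with $N$ anisotropies that are distinct up to a factor two. In the plane, the best error on characteristic functions is of order $\min(1,N/L)$ for every set of anisotropies. For $d\ge3$ it lies between the orders $\min(1,N^{1/(d-1)}/L)$ and $\min(1,N/L)$, and both extremes occur. Thirdly, for these models, a change of instrumental densities in the algorithm of Allard, Benoit and Obakrim attains the optimal order in the plane. It also does so in any dimension when an ellipsoid of fixed shape takes all orientations and all sizes in an interval.

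**Keywords:** spectral simulation; Gaussian mixtures; anisotropy; importance sampling; Rényi capacity; lower bounds

## 1 Introduction

Adding random cosine waves is one of the oldest ways of simulating a GRF (Shinozuka, 1971; Matheron, 1973). Importance weights have carried the method to multivariate and nonstationary fields (Emery et al., 2016; Emery and Arroyo, 2018), and random phases have carried it to space-time (Allard et al., 2020, 2022). Allard, Benoit and Obakrim (2025), hereafter ABO, unify these constructions through Gaussian mixtures. Their Algorithm 7 simulates multivariate space-time fields whose smoothness and anisotropy vary freely.

In all these algorithms the frequencies are drawn once and used throughout the simulation. ABO observe that strong nonstationarity calls for more waves, and that their instrumental density may not be optimal. Two questions follow. How many waves does a given amount of nonstationarity require? Could better frequencies, amplitudes or phases remove this cost?

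Earlier work addresses related questions. Lantuéjoul (2002, Chap. 15) assesses the number of independent waves through central limit arguments. Kramer et al. (2007) study the stratification of frequencies over logarithmic bins for multiscale fields. Quasi-Monte Carlo and quadrature frequencies can beat independent ones for approximating a stationary covariance on a bounded set (Avron et al., 2016; Dao et al., 2017), and Bach (2017) gives upper and lower bounds for approximation with random features. The cost of importance sampling for one target is known in terms of divergences (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). To our knowledge, no lower bound is available for the distribution of a nonstationary sum of waves whose ingredients have an arbitrary joint law.

This paper makes three contributions. It shows that a single number, the capacity of the family of spectral densities, governs the best error. It relates this number to the geometry of the anisotropies, where the plane and higher dimensions behave differently. Finally, it gives instrumental densities that attain the resulting orders.

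Several tools are borrowed. The capacity comes from information theory (Sibson, 1969; Csiszár, 1995). The average over parallelograms that detects the waves is the $U^2$ norm of Gowers (2001). Mixtures of instrumental densities are standard (Hesterberg, 1995). Our way of counting ellipsoids through sampled points is inspired by Clarkson and Shor (1989).

Section 2 sets up the problem, and Section 3 gives the general bound. Section 4 treats Gaussian mixtures with varying anisotropy, including on bounded domains. Section 5 compares the algorithm of ABO with the optimum, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Reminders and setting

### 2.1 Target fields

Let $T$ be any set. The target is a centered GRF $Z(s,t)$ on $\mathbb R^d\times T$, with unit variance and
$$
\operatorname{Cov}\big(Z(s+h,t),Z(s,t')\big)=\int_{\mathbb R^d}\cos(\omega\cdot h)\,k_\omega(t,t')\,d\omega . \tag{1}
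$$
Here $k_\omega=k_{-\omega}$ is a real positive semidefinite kernel on $T$, measurable in $\omega$. The field $Z(\cdot,t)$ has spectral density $\mu_t(\omega)=k_\omega(t,t)$. Its covariance $C_t$ therefore tends to zero at infinity. We also write $\mu_t$ for the probability measure with this density.

The index $t$ may be a time, a component, a value of the local parameters, or a combination of these. A field that is nonstationary in space is obtained as $s\mapsto Z(s,t(s))$.

### 2.2 The Gaussian mixture model

Let $f_\nu$ be the Matérn scale mixture, $f_\nu(\xi)\propto\xi^{-1-\nu}e^{-1/(4\xi)}$, or the Cauchy one, $f_\nu(\xi)\propto\xi^{\nu-1}e^{-\xi}$. Each $t$ carries a shape parameter $\nu_t\in[\nu_-,\nu_+]\subset(0,\infty)$ and a positive definite matrix $\Sigma_t$. The *ranges* are the square roots of the eigenvalues of $\Sigma_t$. Let $p_\Sigma$ be the density of $\mathcal N_d(0,\Sigma^{-1})$, and put $f_t=f_{\nu_t}$ and $p_t=p_{\Sigma_t}$.

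Let $W$ be a process on $T$ whose increments $W(t)-W(t')$ are centered Gaussian with variance $2\gamma(t,t')$. Let $B$ be the product of two independent centered Gaussian processes on $T$ with unit variance. The covariance produced by Algorithm 7 of ABO is
$$
\mathbb E[B(t)B(t')]\iint\sqrt{f_t(\xi)f_{t'}(\xi)\,p_t(v)p_{t'}(v)}\;\cos\big(\sqrt{2\xi}\,v\cdot h\big)\,e^{-\|v\|^2\gamma(t,t')/2}\,dv\,d\xi . \tag{2}
$$
We call (2) the *mixture model*. It extends the model of Paciorek and Schervish (2006). We include the Gaussian covariance, for which $\xi=1$ and the factors $f$ are omitted.

The substitution $\omega=\sqrt{2\xi}\,v$ puts (2) in the form (1), with
$$
\mu_t(\omega)=|\Sigma_t|^{1/2}m_{\nu_t}(\Sigma_t^{1/2}\omega),\qquad m_\nu(z)=\int_0^\infty(4\pi\xi)^{-d/2}e^{-\|z\|^2/(4\xi)}f_\nu(\xi)\,d\xi . \tag{3}
$$

### 2.3 Wave fields and their errors

A *wave field of size $L$* is a centered random field that has the same covariance as $Z$ and is of the form
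$$
X(s,t)=\sum_{l=1}^L A_l(t)\cos\big(\Omega_l\cdot s+\Phi_l(t)\big). \tag{4}
$$
The joint law of the frequencies, amplitudes and phases is arbitrary. All seven algorithms of ABO return fields of the form (4), once the local parameters are made part of $t$. So do their stratified and quasi-Monte Carlo variants.

We use two measures of error. Writing $x_j$ for points of $\mathbb R^d\times T$, set
$$
\Delta_4(X)=\sup_{x_1,\dots,x_4}\Big|\mathbb E\prod_{j=1}^4X(x_j)-\mathbb E\prod_{j=1}^4Z(x_j)\Big|,
$$
with $\Delta_4(X)=\infty$ if some fourth moment is infinite. Set also
$$
\Delta(X)=\sup\Big|\mathbb E\,e^{i\sum_j\lambda_jX(x_j)}-\mathbb E\,e^{i\sum_j\lambda_jZ(x_j)}\Big|, \tag{5}
$$
where the supremum runs over finite combinations with $\sum_j|\lambda_j|\le1$.

The first error is the largest fourth cumulant. The second uses bounded test functions, so rare large weights cannot inflate it. We denote by $\Delta_4^*(L)$ and $\Delta^*(L)$ their infima over all wave fields of size $L$.

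### 2.4 Capacity

We call *capacity* of the family $(\mu_t)$ the number
$$
K=\inf_q\ \sup_{t\in T}\int\frac{\mu_t(\omega)^2}{q(\omega)}\,d\omega\ \in[1,\infty],
$$
where $q$ runs over probability densities and $0/0=0$. The following known result is the case of order two of the minimax theorem for Rényi capacity. See Sibson (1969) and Csiszár (1995), and Nakiboğlu (2019, Theorem 1) for arbitrary families.

**Proposition 1.** *One has $K=\sup_\pi I(\pi)^2$, where $\pi$ runs over finitely supported probabilities on $T$ and*
$$
I(\pi)=\int\Big(\sum_t\pi_t\,\mu_t(\omega)^2\Big)^{1/2}d\omega .
$$

## 3 A general bound on the number of waves

**Theorem 1.** *For every target (1) and every $L\ge1$,*
$$
\frac{K}{2L}\le\Delta_4^*(L)\le\frac{3K}{L}\qquad\text{and}\qquad\Delta^*(L)\le\frac{K}{8L}.
$$
*Moreover,*
$$
\liminf_{L\to\infty}L\,\Delta^*(L)\ge\frac{K}{581}.
$$
*The upper bounds are obtained with independent and identically distributed waves.*

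The proof is in Appendix A. We make three comments.

Firstly, the constants depend neither on the dimension nor on the model. No stratification, lattice or coupling of the phases can improve $\Delta_4$ by more than a factor six over the best independent waves.

Secondly, the lower bounds use at most four points with a common index $t$. For a GRF, the product of the values at the vertices of a large parallelogram has mean close to zero. For a sum of waves, the average of this product is the sum of the fourth powers of the moduli of the Fourier coefficients. This sum is small only if the variance at index $t$ is spread over many waves, and the same waves must achieve this for every $t$.

Thirdly, two characteristic functions differ by at most twice the total variation distance. Every lower bound on $\Delta$ in this paper therefore gives one, half as large, for the worst total variation error of a four-point distribution.

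One might try to escape Theorem 1 by letting the frequencies move with $t$. The covariance between different indices limits what this can gain.

**Proposition 2.** *Let $X$ be centered with covariance (1). Suppose that each $X(\cdot,t)$ is a sum of at most $L$ cosine waves, whose frequencies may depend on $t$. Fix $t_0$ and put $\tilde\mu_t(\omega)=k_\omega(t,t_0)^2/\mu_{t_0}(\omega)$. Then*
$$
\Delta_4(X)\ge\frac1{2L}\sup_\pi\Big(\int\Big(\sum_t\pi_t\tilde\mu_t^2\Big)^{1/2}d\omega\Big)^2 .
$$

For the kernel $k_\omega(t,t')=\sqrt{\mu_t(\omega)\mu_{t'}(\omega)}$ of Emery and Arroyo (2018), with $\mu_{t_0}>0$, this bound is again $K/(2L)$.

## 4 Gaussian mixtures with varying anisotropy

From now on the target is the mixture model. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, on the covariance family and on $[\nu_-,\nu_+]$.

### 4.1 A simulation algorithm

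Algorithm 1 is Algorithm 7 of ABO with different instrumental densities.

> **Algorithm 1.** Simulation with mixed instrumental densities
>
> **Require:** positive definite matrices $\Gamma_1,\dots,\Gamma_J$ such that each $t$ has an index $j(t)$ with $\Gamma_{j(t)}\preceq\Sigma_t$
>
> 1. Set $f_*=(f_{\nu_-}+f_{\nu_+})/2$ and $p_*=J^{-1}\sum_jp_{\Gamma_j}$.
> 2. For $l=1,\dots,L$, draw independently $\xi_l\sim f_*$, $V_l\sim p_*$, $\Phi_l\sim\mathcal U(0,2\pi)$, and copies $B_l$ and $W_l$ of $B$ and $W$.
> 3. Return
> $$X(s,t)=\sqrt{\frac2L}\sum_{l=1}^LB_l(t)\sqrt{\frac{f_t(\xi_l)\,p_t(V_l)}{f_*(\xi_l)\,p_*(V_l)}}\,\cos\Big(\sqrt{2\xi_l}\,V_l\cdot s+\frac{\|V_l\|}{\sqrt2}W_l(t)+\Phi_l\Big).$$

**Proposition 3.** *Algorithm 1 returns a wave field of size $L$, and*
$$
\Delta(X)+\Delta_4(X)\lesssim\frac JL\,\sup_t\Big(\frac{|\Sigma_t|}{|\Gamma_{j(t)}|}\Big)^{1/2}.
$$

The proof is in Appendix B.

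### 4.2 Arbitrary sets of anisotropies

Call two matrices *similar* if $\Sigma/4\preceq\Sigma'\preceq4\Sigma$. This means that their correlation lengths agree within a factor two in every direction. Let $N\le\infty$ be the supremum of the sizes of the subsets of $\{\Sigma_t\}$ in which no two matrices are similar.

**Theorem 2.** *Let $d'=\max(1,d-1)$. For every mixture model and every $L\ge1$,*
$$
N^{1/d'}\lesssim K\lesssim N,\qquad \min\Big(1,\frac{N^{1/d'}}L\Big)\lesssim\Delta^*(L)\lesssim\min\Big(1,\frac NL\Big).
$$
*In particular, if $d\le2$, then $K\asymp N$ and $\Delta^*(L)\asymp\min(1,N/L)$. If $N$ is finite, Algorithm 1 attains the upper bound on $\Delta^*(L)$.*

The proof is in Appendix C. Two points are worth noting.

Firstly, in the plane, sharing frequencies saves at most a constant factor over giving each of the $N$ anisotropies its own waves. This holds however much their spectra overlap.

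Secondly, if $N=\infty$, the error stays above a fixed constant for every $L$, in any dimension. This is the case when a range drifts to zero or to infinity over time.

### 4.3 Freely oriented anisotropies

When all orientations occur, the order can be determined in every dimension.

**Theorem 3.** *Let $1=r_1\le r_2\le\dots\le r_d$ and $R\ge1$. Suppose that, in the mixture model, $\{\Sigma_t\}$ is the set of all matrices with ranges $(ar_1,\dots,ar_d)$, where $a\in[1,R]$. Then, for every $L\ge1$,*
$$
K\asymp r_2\cdots r_d\,(1+\log R),\qquad\Delta^*(L)\asymp\min(1,K/L).
$$
*Algorithm 1 attains this order with the matrices $4^jI_d$, $0\le j\le\lfloor\log_2R\rfloor$.*

The proof is in Appendix C. The next two examples, with $d\ge2$ and $R=1$, show that neither exponent in Theorem 2 can be improved.

**Example 1 (Channels).** Take ranges $(1,\dots,1,r)$, so that $\Sigma=I_d+(r^2-1)ee^\top$ for a unit vector $e$. If two such matrices are similar, the angle $\theta$ between their axes satisfies $(r^2-1)\sin^2\theta\le3$. Hence $N\gtrsim r^{d-1}$. Theorem 3 gives $K\asymp r$, and Theorem 2 then gives $N\asymp r^{d-1}$. Thus $K\asymp N^{1/(d-1)}$.

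**Example 2 (Layers).** Take ranges $(1,r,\dots,r)$. These matrices are $r^2$ times the inverses of those in Example 1, so $N$ is unchanged. Now $K\asymp r^{d-1}\asymp N$.

In three dimensions, layers of arbitrary orientation thus need of the order of $r$ times more waves than channels with the same anisotropy ratio.

### 4.4 Bounded domains

The lower bounds do not require an infinite domain. For each $t$, let $Q_t$ be a translate of $[0,D]^d$. Let $\Delta_D(X)$ be the supremum (5) restricted to at most four points in a common set $Q_t\times\{t\}$. Put
$$
\delta_D=\sup_tD^{-d}\int_{[-D,D]^d}|C_t(h)|\,dh .
$$

**Proposition 4.** *There is a constant $D_0$, depending only on $d$, the family and $[\nu_-,\nu_+]$, with the following property. Suppose that all ranges are at most $D/D_0$. Let $X$ be centered and of the form (4), with unit variance everywhere, and let $X(\cdot,t)$ have covariance $C_t$ on $Q_t$. Then*
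$$
\Delta_D(X)+3\delta_D\gtrsim\min(1,N^{1/d'}/L).
$$
*In the setting of Theorem 3, $N^{1/d'}$ may be replaced by $r_2\cdots r_d(1+\log R)$.*

For the Matérn family, $\delta_D\lesssim\sup_t|\Sigma_t|^{1/2}/D^d$. The bounds therefore apply at accuracy $\varepsilon$ once each cube also holds a large enough multiple of $1/\varepsilon$ correlation volumes. The cubes may lie in different places. This covers parameters that are constant on spatial zones, when the amplitudes and phases depend on the location only through those parameters.

## 5 Illustration

Algorithm 7 of ABO uses the instrumental densities $f_1$ (shape parameter 1) and $p_{I_d}$. By the computation in Appendix B, its output satisfies
$$
\mathbb EX(s,t)^4-3=\frac1L\Big(\frac{27}2\,\frac{|\Sigma_t|}{|2\Sigma_t-I_d|^{1/2}}\int\frac{f_t^2}{f_1}\,d\xi-3\Big) \tag{6}
$$
when all ranges exceed $1/\sqrt2$. Otherwise the fourth moment is infinite.

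**Rotating anisotropy.** In the illustration of ABO, an anisotropy ellipse rotates with time. Consider a simpler version: a Gaussian covariance in the plane, with ranges $(1,r)$ and all orientations. By convexity, the infimum defining $K$ may be restricted to radial $q$. By the Cauchy–Schwarz inequality, the best such $q$ is proportional to the square root of the angular average of $\mu_t^2$. With $I_0$ the modified Bessel function, this gives
$$
K=r^2\Big(\int_0^\infty e^{-(1+r^2)x/2}\,I_0\big((r^2-1)x\big)^{1/2}dx\Big)^2\sim\frac{\Gamma(3/4)^2}{\sqrt{2\pi}}\,r\approx0.60\,r\qquad(r\to\infty).
$$
The corresponding factor in (6) is $r^2/\sqrt{2r^2-1}\sim r/\sqrt2\approx0.71\,r$. Here the original instrumental density is close to optimal, and no wave field avoids the linear growth in $r$.

**Varying range.** Now take isotropic ranges covering an interval $[a,aR]$. The fourth moments (6) are all finite only if $a>1/\sqrt2$. The determinant factor at the longest range is then at least $(R/2)^d$. By Theorem 3, the optimum is of order $1+\log R$. Here Algorithm 1 replaces a polynomial cost by a logarithmic one.

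**Varying smoothness.** As a practical choice, ABO suggest an instrumental mixture with a central shape parameter $\nu_0$. In both families, $\int f_\nu^2/f_{\nu_0}$ is infinite when $\nu\le\nu_0/2$. Mixing the two extreme shapes, as in Algorithm 1, keeps these weights bounded.

## 6 Discussion

For sums of waves with shared frequencies and exact covariance, the cost of nonstationarity is the capacity $K$. A good instrumental density can bring a large gain. Beyond that, over an unbounded domain, dependent designs improve only the constant in $\Delta_4$, and asymptotically in $\Delta$. This agrees with the known gains of quadrature rules, which concern a fixed bounded set.

The results have limits. They count frequencies and not operations: skipping waves with negligible weights can speed up the projection step, at the price of an inexact covariance. The upper bounds hold for every parameter map $s\mapsto t(s)$, but the lower bounds need regions where the parameters are constant, such as time slices, components or zones. Finally, $\Delta$ and $\Delta_4$ are absolute errors. They do not control increments rescaled at very short lags, for which more waves may be needed.

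Two questions remain open. The first is the extension of the lower bounds to parameters that vary appreciably within one correlation length. The second is a geometric description of $K$ for arbitrary sets of anisotropies when $d\ge3$. Examples 1 and 2 show that $N$ alone cannot provide it.

## A Proofs of Theorem 1 and Proposition 2

Write $\mathcal M$ for the limit of averages over large centered cubes. For a real, uniformly almost periodic function $Y$, put $\hat Y(\omega)=\mathcal M_s[Y(s)e^{-i\omega\cdot s}]$. Then
$$
\mathcal M_{s,x,y}\big[Y(s)Y(s+x)Y(s+y)Y(s+x+y)\big]=\sum_\omega|\hat Y(\omega)|^4. \tag{7}
$$
This follows by expansion for trigonometric polynomials, and by uniform approximation in general.

For $X$ as in Proposition 2, write $X(s,t)=\sum_{\omega\in\Lambda_t}c_t(\omega)e^{i\omega\cdot s}$. The random set $\Lambda_t$ has at most $2L$ elements, and we put $c_t=0$ outside it. For a wave field we take $\Lambda_t=\Lambda=\{\pm\Omega_l\}$ for all $t$.

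**Lemma 1.** *For every bounded Borel function $\psi$,*
$$
\mathbb E\sum_\omega\psi(\omega)\,c_t(\omega)\overline{c_{t'}(\omega)}=\int\psi(\omega)k_\omega(t,t')\,d\omega .
$$
*Moreover, $\mathbb E\sum_\omega|c_t(\omega)|^4\le\Delta_4(X)$.*

*Proof.* Put $E_t=\sum_\omega|c_t(\omega)|^2=\mathcal M_s[X(s,t)^2]$. Fatou's lemma gives $\mathbb EE_t\le1$. Since $\sup_sX(s,t)^2\le2LE_t$, dominated convergence lets us exchange $\mathbb E$ and $\mathcal M_s$ in
$$
\mathcal M_s[X(s+h,t)X(s,t')]=\sum_\omega c_t(\omega)\overline{c_{t'}(\omega)}\,e^{i\omega\cdot h}.
$$
By (1), the two finite measures in the first claim have the same Fourier transform, so they are equal.

For the second claim, assume $\Delta_4(X)<\infty$. Then $\mathbb EE_t^2\le\mathbb E\mathcal M_s[X(s,t)^4]\le3+\Delta_4(X)$, again by Fatou's lemma. We may therefore exchange $\mathbb E$ and $\mathcal M$ in (7) for $Y=X(\cdot,t)$. The expected product differs by at most $\Delta_4(X)$ from its Gaussian value
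$$
C_t(x)^2+C_t(y)^2+C_t(x+y)C_t(x-y).
$$
This function has mean zero, because $C_t$ vanishes at infinity. □

**Lemma 2.** *Fix $t$ and a set $Q\subset\mathbb R^d$ on which $\mathbb EX(s,t)^2=1$. Suppose that the difference in (5) is at most $\varepsilon\le1/2$ for all combinations of at most four points of $Q\times\{t\}$. Put $Y(s)=\sin(X(s,t)/4)$ and $b=e^{-1/32}/4$. For points of $Q$:*

1. $\big|\mathbb E\prod_{j=1}^4Y(s_j)\big|\le\varepsilon+\sum_{j=2}^4|C_t(s_j-s_1)|$;
2. $|\mathbb E[Y(s_1)X(s_2,t)]-b\,C_t(s_1-s_2)|\le2\sqrt\varepsilon$;
3. *if $\varepsilon\le10^{-7}$, then $\mathbb E(X(s,t)-4Y(s))^2\le0.01$.*

*Proof.* (1) The product of four sines is a signed average of the 16 exponentials $\exp(\frac i4\sum_j\pm X(s_j,t))$. Replacing $X$ by $Z$ therefore changes its expectation by at most $\varepsilon$. For $Z$, pair the terms that differ only in the first sign. They enter with opposite signs and have the form $e^{-v/32}$, where the two variances $v$ differ by at most $4\sum_{j\ge2}|C_t(s_j-s_1)|$. The bound follows.

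(2) Let $g(\lambda)$ be the difference between $\mathbb E\exp(iX(s_1,t)/4+i\lambda X(s_2,t))$ and its Gaussian counterpart. Then $|g|\le\varepsilon$ on $[-3/4,3/4]$, and $|g''|\le2$. A centered difference with step $\sqrt\varepsilon$ gives $|g'(0)|\le2\sqrt\varepsilon$. Gaussian integration by parts gives $\mathbb E[\sin(Z(s_1,t)/4)Z(s_2,t)]=b\,C_t(s_1-s_2)$.

(3) Expand the square. By (2) and the identity $2\sin^2(x/4)=1-\cos(x/2)$, its expectation is at most
$$
1-2e^{-1/32}+8(1-e^{-1/8})+16\sqrt\varepsilon+8\varepsilon<0.002+0.006. \qquad\square
$$

**Upper bounds in Theorem 1.** Assume $K<\infty$, and take $q$ with $K_q=\sup_t\int\mu_t^2/q<\infty$. Draw $\Omega_1,\dots,\Omega_L$ independently from $q$. Given these, let $G_l$ and $G_l'$ be independent centered Gaussian processes on $T$ with covariance $k_{\Omega_l}$. Set
$$
X(s,t)=\sum_{l=1}^L\frac{G_l(t)\cos(\Omega_l\cdot s)+G_l'(t)\sin(\Omega_l\cdot s)}{\sqrt{L\,q(\Omega_l)}} .
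$$
Given the frequencies, $X$ is Gaussian with covariance
$$
\widehat C(x,x')=\frac1L\sum_l\frac{k_{\Omega_l}(t,t')\cos(\Omega_l\cdot(s-s'))}{q(\Omega_l)} .
$$
The mean of $\widehat C$ is (1), so $X$ is a wave field. The variance of $\widehat C$ is at most $L^{-1}\int\mu_t\mu_{t'}/q\le K_q/L$.

Each fourth cumulant of $X$ is a sum of three covariances between values of $\widehat C$. Hence $\Delta_4(X)\le3K_q/L$.

The conditional variance $S$ of a combination in (5) satisfies $\operatorname{Var}S\le K_q/L$, by Minkowski's inequality. Taylor's formula gives $|\mathbb Ee^{-S/2}-e^{-\mathbb ES/2}|\le(\operatorname{Var}S)/8$. Hence $\Delta(X)\le K_q/(8L)$. It remains to take the infimum over $q$.

**Lower bound on $\Delta_4$.** Fix $\pi$. For $t$ in its support, put $\psi_t=\mu_t/(\sum_{t'}\pi_{t'}\mu_{t'}^2)^{1/2}$. These functions are bounded, and
$$
\psi_t\ge0,\qquad\sum_t\pi_t\psi_t^2\le1,\qquad\sum_t\pi_t\int\psi_t\mu_t=I(\pi). \tag{8}
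$$
By Lemma 1 and the Cauchy–Schwarz inequality,
$$
I(\pi)=\mathbb E\sum_{\omega\in\Lambda}\sum_t\pi_t\psi_t|c_t|^2\le(2L)^{1/2}\Big(\sum_t\pi_t\,\mathbb E\sum_\omega|c_t|^4\Big)^{1/2}\le\big(2L\,\Delta_4(X)\big)^{1/2}. \tag{9}
$$
Proposition 1 gives the result.

**Lower bound on $\Delta$.** We may assume that the lower limit is finite. Take wave fields $X$, of sizes $L\to\infty$, along which $L\Delta(X)$ tends to this limit. Then $\Delta(X)\to0$.

Put $Y_t=\sin(X(\cdot,t)/4)$, which is uniformly almost periodic. By (7), Lemma 2(1) and bounded convergence,
$$
\mathbb E\sum_\omega|\hat Y_t(\omega)|^4\le\Delta(X).
$$

Fix $\pi$. Truncate the functions $\psi_t$ to a large ball and convolve them with a narrow Gaussian density. By Jensen's inequality, the first two properties in (8) are preserved. The third sum becomes a number $I'>0$ as close to $I(\pi)$ as we wish. Now $\psi_t(\omega)=\int e^{i\omega\cdot h}g_t(h)\,dh$, where $g_t$ is integrable and does not depend on $L$.

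We have
$$
\mathcal M_s[Y_t(s+h)X(s,t)]=\sum_{\omega\in\Lambda}\hat Y_t(\omega)\overline{c_t(\omega)}\,e^{i\omega\cdot h}.
$$
Take expectations, using the domination from Lemma 1, and integrate against $g_t$. Lemma 2(2) gives
$$
\mathbb E\sum_{\omega\in\Lambda}\sum_t\pi_t\,\psi_t\hat Y_t\overline{c_t}=bI'+o(1).
$$
Apply Hölder's inequality with exponents $2,4,4$ to the factors $\psi_t^{1/2}|c_t|$, $\psi_t^{1/2}$ and $|\hat Y_t|$. The modulus of the left side is at most $I'^{1/2}(2L)^{1/4}\Delta(X)^{1/4}$.

Hence $\lim L\Delta(X)\ge b^4I'^2/2$. Since $b^4/2=e^{-1/8}/512>1/581$, Proposition 1 completes the proof of Theorem 1. □

**Proof of Proposition 2.** Let $\psi\ge0$ be bounded. Let $g_n(\omega)$ equal $k_\omega(t,t_0)/\mu_{t_0}(\omega)$ where this ratio has modulus at most $n$, and zero elsewhere. Put $H_n=\int\psi g_n^2\mu_{t_0}$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$
H_n=\mathbb E\sum_{\omega\in\Lambda_{t_0}}\psi g_n\,c_t\overline{c_{t_0}}\le H_n^{1/2}\Big(\mathbb E\sum_{\omega\in\Lambda_{t_0}}\psi|c_t|^2\Big)^{1/2}.
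$$
Letting $n\to\infty$ gives $\int\psi\tilde\mu_t\le\mathbb E\sum_{\omega\in\Lambda_{t_0}}\psi|c_t|^2$. Now repeat (8) and (9) with $\tilde\mu_t$ and $\Lambda_{t_0}$ in place of $\mu_t$ and $\Lambda$. The equality in (9) becomes an inequality in the required direction. □

## B Proof of Proposition 3

Write $X=L^{-1/2}\sum_lU_l$, where the $U_l$ are independent copies of a symmetric field $U$. Averaging over $\Phi$, then over $W$ and $B$, and finally over $(\xi,V)$ shows that $U$ has covariance (2).

Since $\mathbb EB(t)^4=9$ and the mean of $\cos^4$ is $3/8$,
$$
\mathbb EU(s,t)^4=\tfrac{27}2K_t',\qquad K_t'=\int\frac{f_t^2}{f_*}\int\frac{p_t^2}{p_*}\ge1 .
$$
Put $K'=\sup_tK'_t$. The fourth cumulants of $X$ are those of $U$ divided by $L$. Hence $\Delta_4(X)\le(\frac{27}2K'+3)/L$.

Let $S=\sum_j\lambda_jU(x_j)$ with $\sum_j|\lambda_j|\le1$. This variable is symmetric, with variance $\sigma^2\le1$ and $\mathbb ES^4\le\frac{27}2K'$. Taylor's formula gives
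$$
\big|\mathbb Ee^{iS/\sqrt L}-e^{-\sigma^2/(2L)}\big|\le\frac{\mathbb ES^4}{24L^2}+\frac1{8L^2}\le\frac{K'}{L^2}.
$$
Taking $L$-th powers yields $\Delta(X)\le K'/L$.

It remains to bound $K'$. We have $\xi^{\pm\nu}\le\xi^{\pm\nu_-}+\xi^{\pm\nu_+}$, and the normalizing constants are continuous in $\nu$. Thus $f_t\lesssim f_*$, and $\int f_t^2/f_*\lesssim1$. A Gaussian integral gives
$$
\int\frac{p_\Sigma^2}{p_\Gamma}=\frac{|\Sigma|}{|\Gamma|^{1/2}\,|2\Sigma-\Gamma|^{1/2}}
$$
if $2\Sigma-\Gamma$ is positive definite, and $+\infty$ otherwise. When $\Gamma\preceq\Sigma$, this is at most $(|\Sigma|/|\Gamma|)^{1/2}$. Finally, $p_*\ge p_{\Gamma_{j(t)}}/J$. □

## C Proofs of Theorems 2 and 3 and Proposition 4

By Scheffé's lemma, $\nu\mapsto f_\nu$ is continuous in $L^1$. Formula (3) then gives two facts, which are immediate for the Gaussian covariance.

- The densities $m_\nu$, $\nu\in[\nu_-,\nu_+]$, are rotation invariant and form a compact subset of $L^1$. They are therefore uniformly tight, uniformly integrable and uniformly continuous in $L^1$ under translations. Their Fourier transforms tend to zero uniformly.
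- The function $m_\nu(z)$ is positive and jointly continuous for $z\ne0$.

Call a function $u\ge0$ a *half cover* if
$$
\mu_t\big(\{\omega:\mu_t(\omega)\le u(\omega)\}\big)\ge\tfrac12\qquad\text{for all }t .
$$
Lemma 3 shows that an accurate simulation yields a half cover with small integral. Lemmas 4 and 5 bound this integral from below.

**Lemma 3.** *For a suitable $D_0$, let $X$ be as in Proposition 4, with $\Delta_D(X)\le10^{-7}$. Put $\eta=\Delta_D(X)+3\delta_D$. Then there is a half cover with $\int u\lesssim\eta L$.*

*Proof.* Let $\mathcal F$ be the unitary Fourier transform, and let $w$ be the indicator of $[0,1]^d$. Choose $\varrho$, depending only on $d$, such that $\int_{\|\omega\|>\varrho}|\mathcal Fw|^2\le0.01$.

Let $S$ be the random union of the balls of radius $\varrho/D$ centered at the points $\pm\Omega_l$. Put
$$
n(\omega)=D^d\,\mathbb P(\omega\in S),\qquad u=40000\,\eta\,n .
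$$
Neither function depends on $t$, and $\int n\lesssim L$.

Fix $t$, and let $w_t=D^{-d/2}\mathbf 1_{Q_t}$. With $Y$ as in Lemma 2, set
$$
F=\mathcal F\big(w_tX(\cdot,t)\big),\qquad g=4w_tY,\qquad G=\mathcal Fg .
$$
Write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P\otimes d\omega)$. We need four estimates.

(a) The density $\mu_t^D=\mathbb E|F|^2$ equals $\mu_t*|\mathcal Fw_t|^2$. By (3),
$$
\|\mu_t^D-\mu_t\|_{L^1}\le\int|\mathcal Fw(z)|^2\,\big\|m_{\nu_t}(\cdot-\Sigma_t^{1/2}z/D)-m_{\nu_t}\big\|_{L^1}dz .
$$
The shift has length at most $\|z\|/D_0$. For $D_0$ large enough, the right side is at most $1/4$ for every $t$.

(b) Let $w_t'$ be the part of $w_t$ with frequencies of norm at most $\varrho/D$. The transform of $w_t'X(\cdot,t)$ vanishes outside $S$. Since $X$ has unit variance everywhere, $\|F\mathbf 1_{S^c}\|_2\le\|w_t-w_t'\|_{L^2}\le0.1$.

(c) By Lemma 2(3), $\|F-G\|_2\le0.1$.

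(d) By Plancherel's formula and Lemma 2(1),
$$
\mathbb E\int|G|^4=(2\pi)^{-d}\iiint\mathbb E\big[g(s)g(s+x)g(s+y)g(s+x+y)\big]\,ds\,dx\,dy\le256\,D^d\eta .
$$
Indeed, the triples $(s,x,y)$ whose four vertices lie in $Q_t$ have volume at most $D^{3d}$. Over these triples, each of $|C_t(x)|$, $|C_t(y)|$ and $|C_t(x+y)|$ has integral at most $D^{3d}\delta_D$.

Now let $E=\{\mu_t>u\}$, so that $\int_En\le1/(40000\,\eta)$. The Cauchy–Schwarz inequality and (d) give
$$
\|G\mathbf 1_{S\cap E}\|_2^4\le256\,D^d\eta\int_E\mathbb P(\omega\in S)\,d\omega\le0.0064<0.3^4 .
$$
With (b) and (c), this yields $\mu_t^D(E)^{1/2}=\|F\mathbf 1_E\|_2<0.5$. By (a), $\mu_t(E)<1/2$. □

**Lemma 4.** *Every half cover satisfies $\int u\gtrsim N^{1/d'}$.*

*Proof.* It suffices to treat a finite set $T$ of $N$ indices, no two of whose matrices are similar. We use the following packing fact. For any positive definite $P$ and any $\beta\ge1$, the number of $t$ with $P/\beta\preceq\Sigma_t^{-1}\preceq\beta P$ is bounded in terms of $\beta$ and $d$. Indeed, similarity is preserved by inversion and by congruence, so we may take $P=I_d$ and use compactness.

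Let $d\ge2$. The idea is that $d-1$ typical frequencies, together with the longest range, determine the anisotropy up to a bounded factor.

Let $a_t$ be the longest range of $\Sigma_t$, with unit eigenvector $e_t$. Call a tuple $(\omega_1,\dots,\omega_{d-1})$ *good for $t$* if, with $z_i=\Sigma_t^{1/2}\omega_i$,
$$
\mu_t(\omega_i)\le u(\omega_i)\ \ \text{and}\ \ H^{-1}\le\|z_i\|\le H\ \ \text{for all }i,\qquad|\det(z_1,\dots,z_{d-1},e_t)|\ge H^{-1}.
$$
Under $\mu_t^{\otimes(d-1)}$, the $z_i$ are independent with density $m_{\nu_t}$. We can thus fix $H\ge1$, independent of $t$, so that the conditions involving $H$ fail with probability at most $2^{-d}$. The remaining conditions hold with probability at least $2^{1-d}$. A tuple is therefore good with probability at least $2^{-d}$.

Fix a tuple that is good for some $t$. Let $\mathbf n$ be a unit vector orthogonal to all the $\omega_i$, and put $v=|\det(\omega_1,\dots,\omega_{d-1},\mathbf n)|$. Both depend only on the tuple. For each $t$ for which the tuple is good, consider the matrix
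$$
M_t=\Sigma_t^{1/2}\big(\omega_1,\dots,\omega_{d-1},\ \mathbf n/a_t\big).
$$
Its columns have norm at most $H$. Among unit vectors $e$, the quantity $|\det(\omega_1,\dots,\omega_{d-1},e)|$ is largest at $e=\mathbf n$. Since $\Sigma_t^{1/2}e_t=a_te_t$,
$$
|\det M_t|=\frac{|\Sigma_t|^{1/2}v}{a_t}\ge\frac{|\Sigma_t|^{1/2}}{a_t}\,|\det(\omega_1,\dots,\omega_{d-1},e_t)|=|\det(z_1,\dots,z_{d-1},e_t)|\ge H^{-1}.
$$
All singular values of $M_t$ are therefore of order one. This has two consequences.

First, $M_tM_t^\top$ is comparable to $I_d$. Hence $\Sigma_t^{-1}$ is comparable, as a quadratic form, to
$$
\sum_i\omega_i\omega_i^\top+a_t^{-2}\,\mathbf n\mathbf n^\top .
$$
By the packing fact, for each integer $j$ the tuple is good for boundedly many $t$ with $2^j\le a_t<2^{j+1}$.

Second, $|\Sigma_t|^{1/2}\asymp a_t/v$. Since $m_{\nu_t}(z_i)\asymp1$, formula (3) gives $\prod_i\mu_t(\omega_i)\asymp(a_t/v)^{d-1}$.

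As $d\ge2$, the sum of these products over $t$ is dominated by a geometric series in $j$. It is thus bounded by a constant times its largest term, and
$$
\sum_t\mathbf 1\{\text{the tuple is good for }t\}\prod_i\mu_t(\omega_i)\lesssim\prod_iu(\omega_i).
$$
Integrating over all tuples gives $2^{-d}N\lesssim(\int u)^{d-1}$.

If $d=1$, call $\omega$ good for $t$ when $\mu_t(\omega)\le u(\omega)$ and $H^{-1}\le\Sigma_t^{1/2}|\omega|\le H$. For a suitable $H$, this event has $\mu_t$-probability at least $1/4$. By the packing fact, each $\omega$ is good for boundedly many $t$. Hence $N/4\lesssim\int u$. □

**Lemma 5.** *In the setting of Theorem 3, every half cover satisfies $\int u\gtrsim r_2\cdots r_d(1+\log R)$.*

*Proof.* Let $\Sigma=a^2\,O\operatorname{diag}(r_1^2,\dots,r_d^2)\,O^\top$ with $O$ orthogonal, and choose $t$ with $\Sigma_t=\Sigma$. Define
$$
E_{a,O}=\{\omega:\ \|\Sigma^{1/2}\omega\|\le H,\ a\|\omega\|\ge H^{-1}\}.
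$$
The first coordinate of $O^\top\Sigma^{1/2}\omega$ has modulus at most $a\|\omega\|$. We can therefore fix $H$ so that $\mu_t(E_{a,O})\ge3/4$ for all $a$ and $O$. It follows that $\int_{E_{a,O}}u\ge1/4$.

Take $a=2^j$ with $0\le j\le\lfloor\log_2R\rfloor$, and let $O$ be uniformly distributed. Fix $\omega\ne0$. If $\omega\in E_{a,O}$, then $H^{-1}\le a\|\omega\|\le H$, which leaves boundedly many values of $j$. In addition, the uniform unit vector $\theta=O^\top\omega/\|\omega\|$ must satisfy $|\theta_i|\le H^2/r_i$ for $i\ge2$.

This last event has probability $\lesssim1/(r_2\cdots r_d)$. To see this, write $\theta=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. Intersect the event with the independent event $\|\zeta\|\le1$. On the intersection, $|\zeta_i|\le H^2/r_i$ for all $i\ge2$.

Summing the inequalities $\int_{E_{a,O}}u\ge1/4$ over $j$ and averaging over $O$ gives
$$
1+\lfloor\log_2R\rfloor\lesssim\frac{1}{r_2\cdots r_d}\int u. \qquad\square
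$$

**Proof of Proposition 4.** If $\Delta_D(X)>10^{-7}$, there is nothing to prove. Otherwise, combine Lemma 3 with Lemma 4 or Lemma 5. □

**Lower bounds in Theorems 2 and 3.** If $\sup_t\int\mu_t^2/q=K_q<\infty$, Markov's inequality shows that $2K_q\,q$ is a half cover. Lemmas 4 and 5 then give the lower bounds on $K$.

For $\Delta^*$, we may assume that the ranges are bounded. This is automatic in Theorem 3. In Theorem 2, we restrict $T$ to finite sets whose matrices are pairwise not similar. Then $\delta_D\to0$ as $D\to\infty$. Since $\Delta(X)\ge\Delta_D(X)$, Proposition 4 gives the bounds.

**Upper bounds in Theorems 2 and 3.** Wave fields exist, by Algorithm 7 of ABO, and $\Delta\le2$ always. In Theorem 2 we may therefore assume $N<\infty$.

Choose $N$ of the matrices, no two of them similar, and let the $\Gamma_j$ be these matrices divided by 4. By maximality, each $\Sigma_t$ satisfies $\Gamma_j\preceq\Sigma_t\preceq16\,\Gamma_j$ for some $j$. Proposition 3 gives $\Delta(X)+\Delta_4(X)\lesssim N/L$.

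In Theorem 3, a matrix with shortest range in $[2^j,2^{j+1})$ dominates $4^jI_d$. The square root of the ratio of their determinants is at most $2^dr_2\cdots r_d$. Proposition 3 gives
$$
\Delta(X)+\Delta_4(X)\lesssim r_2\cdots r_d(1+\log R)/L .
$$

In both cases, the upper bound on $K$ follows from the inequality $K\le2L\,\Delta_4(X)$ of Theorem 1. □

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431.

Allard, D., Benoit, L., and Obakrim, S. (2025). Modeling and simulating spatio-temporal, multivariate and nonstationary Gaussian Random Fields: a Gaussian mixtures perspective. Preprint, April 15, 2025.

Allard, D., Clarotto, L., and Emery, X. (2022). Fully nonseparable Gneiting covariance functions for multivariate space-time data. *Spatial Statistics*, 52:100706.

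Allard, D., Emery, X., Lacaux, C., and Lantuéjoul, C. (2020). Simulating space-time random fields with nonseparable Gneiting-type covariance functions. *Statistics and Computing*, 30(5):1479–1495.

Avron, H., Sindhwani, V., Yang, J., and Mahoney, M. W. (2016). Quasi-Monte Carlo feature maps for shift-invariant kernels. *Journal of Machine Learning Research*, 17(120):1–38.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18(21):1–38.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *The Annals of Applied Probability*, 28(2):1099–1135.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421.

Csiszár, I. (1995). Generalized cutoff rates and Rényi's information measures. *IEEE Transactions on Information Theory*, 41(1):26–34.

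Dao, T., De Sa, C., and Ré, C. (2017). Gaussian quadrature for kernel features. *Advances in Neural Information Processing Systems*, 30.

Emery, X. and Arroyo, D. (2018). On a continuous spectral algorithm for simulating non-stationary Gaussian random fields. *Stochastic Environmental Research and Risk Assessment*, 32:905–919.

Emery, X., Arroyo, D., and Porcu, E. (2016). An improved spectral turning-bands algorithm for simulating stationary vector Gaussian random fields. *Stochastic Environmental Research and Risk Assessment*, 30(7):1863–1873.

Gowers, W. T. (2001). A new proof of Szemerédi's theorem. *Geometric and Functional Analysis*, 11(3):465–588.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37(2):185–194.

Kramer, P. R., Kurbanmuradov, O., and Sabelfeld, K. (2007). Comparative analysis of multiscale Gaussian random field simulation algorithms. *Journal of Computational Physics*, 226(1):897–924.

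Lantuéjoul, C. (2002). *Geostatistical Simulation: Models and Algorithms*. Springer.

Matheron, G. (1973). The intrinsic random functions and their applications. *Advances in Applied Probability*, 5(3):439–468.

Nakiboğlu, B. (2019). The Rényi capacity and center. *IEEE Transactions on Information Theory*, 65(2):841–860.

Paciorek, C. J. and Schervish, M. J. (2006). Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics*, 17(5):483–506.

Shinozuka, M. (1971). Simulation of multivariate and multidimensional random processes. *The Journal of the Acoustical Society of America*, 49(1B):357–368.

Sibson, R. (1969). Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14:149–160.
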